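# A SHARP HOP THRESHOLD FOR COLLECTIVE QUERY COVERAGE WITH CORPUS-INDEPENDENT ENCODERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Collective retrieval answers a multi-hop question by selecting $K$ passages whose vectors jointly cover $M$ query vectors. Its guarantees compare the selected set with the set of maximum coverage. We ask when that set contains the evidence. We study chains of $H$ facts over $n$ entities, and allow every encoder that scores a passage without seeing the rest of the corpus, in any dimension and precision. For fixed $2\le h\le K\le H$, we prove a sharp threshold: coverage maximization identifies the $h$-th fact with $(h-1)\log_2 n+O(1)$ query vectors, and with $(h-1)\log_2 n-\omega(1)$ it fails on almost every corpus. The greedy algorithm escapes this bound. We construct an encoder with $2\log_2 n+\log_2 H+O(1)$ query vectors for which greedy selection with exact scores retrieves all $H$ facts from every corpus. This count is optimal up to an asymptotic factor of two. With this encoder, for fixed $H$ and large $n$, replacing greedy by exact maximization leaves at most three facts identified on almost every corpus. For intersection questions, we prove a separation in the opposite direction.

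## 1 INTRODUCTION

A single-hop question usually names the subject of the passage that answers it. A multi-hop question does not. Consider "Into which sea does the river through Marie Curie's birthplace flow?" Three passages supply the answer.

**Marie Curie:** Curie was born in Warsaw.

**Warsaw:** The city stands on the Vistula.

**Vistula:** The river empties into the Baltic Sea.

Neither Warsaw nor the Vistula appears in the question. Seen alone, the third passage is no better than a passage about any other river. A retriever has to notice that the passages agree on these *bridge entities*.

Nair et al. (2026) propose DISCo for such tasks. It scores a set of passages by how well they cover the query vectors, and uses a dense index to run the greedy algorithm. They give a $(1-1/e-\delta)$ approximation guarantee for coverage. They suggest other similarity functions, richer interactions, weighted coverage and new selection strategies as future work.

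**Importance of the number of query vectors** Better optimization helps only if the optimum contains the evidence. We show that this depends on the number $M$ of query vectors, which is 32 in ColBERT (Khattab & Zaharia, 2020). No similarity function or weighting can make up for a small $M$.

**Our contributions** All results concern corpus-independent encoders and corpora of facts over $n$ entities, defined in Section 2.

— *A sharp threshold for the objective:* For a fixed budget, each hop after the first costs $\log_2 n$ query vectors, up to an additive constant (Theorems 3 and 4). The lower bound holds on random corpora. Its leading term survives inflating the budget to $n^{o(1)}$.

— *A bound at practical sizes:* With 32 query vectors and $n>65{,}537$, no encoder makes the three-hop evidence the unique best triple in every corpus (Theorem 2).

— *Greedy outperforms its own objective:* With exact scores, greedy needs $\Theta(\log n+\log H)$ query vectors to follow $H$ hops in every corpus. We also nearly determine the cost of limited precision (Theorems 5 and 6).

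— *The reverse separation:* Intersection questions, like the running example of Nair et al., need only $\lceil\log_2 n\rceil+2$ query vectors under exact maximization. Methods that only probe for best-scoring passages need $\Omega(n)$ probes in the worst case (Theorem 7).

## 2 PRELIMINARIES

**Notation** Let $[n]=\{1,\dots,n\}$ and $[a]_+=\max\{a,0\}$. Logarithms are binary. We assume $n,H\ge2$ and put $\ell=\lceil\log n\rceil$.

**Chain questions** A passage is a triple $(i,a,b)\in[H]\times[n]\times[n]$, with *hop* $i$, *subject* $a$ and *object* $b$. Functions $f_1,\dots,f_H:[n]\to[n]$ define the corpus
$$\mathcal C=\{(i,a,f_i(a)): i\in[H],\ a\in[n]\}.$$
A question names an entity $e_0$. With $e_i=f_i(e_{i-1})$, its *gold passages* are $g_i=(i,e_{i-1},e_i)$. In a *random corpus*, all values $f_i(a)$ are independent and uniform.

**Encoders and coverage** In DISCo, a question has unit vectors $\boldsymbol q_1,\dots,\boldsymbol q_M$, one for each *atom* $q\in[M]$. A passage $c$ has a bag $X_c$ of unit vectors. The coverage of a nonempty set $S$ is
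$$F(S)=\sum_{q=1}^M\max_{c\in S}A_q(c),\qquad A_q(c)=\max_{\boldsymbol v\in X_c}\boldsymbol q_q^\top\boldsymbol v. \tag{1}$$

For us, an *encoder* is any rule that maps a question and a passage to a *profile* $A(c)\in\mathbb R^M$. The rule must be independent of the corpus. This includes weighted coverage, and even a separate cross-encoder for each atom. Our lower bounds hold for all encoders.

Our constructions are *dense*: up to a common positive scale, they arise as in Eq. (1), with questions and passages embedded separately. They use dimension $M+\ell+1$ and $M$ vectors per passage.

**Identification** A *maximizer* maximizes $F(S)$ over $S\subseteq\mathcal C$ with $1\le|S|\le K$. The objective *identifies* a passage if every maximizer contains it.

**Greedy selection** Greedy keeps a state $t_q=\max_{c\in S}A_q(c)$ and adds an unselected passage of largest marginal gain
$$\sum_q[A_q(c)-t_q]_+ . \tag{2}$$
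Its first choice maximizes $F(\{c\})$, which for nonnegative profiles amounts to starting from $t=0$. Greedy *follows the chain* if $g_i$ is its unique best choice in round $i$, for all $i\in[H]$.

**Overview of our approach** A maximizer has to check all bridge entities at once, and we show that each needs its own share of the atoms. Greedy checks them one after another, so it can reuse atoms.

## 3 PROPOSED ANALYSIS

We first derive an exchange inequality and a worst-case bound. We then prove the threshold for random corpora, and finally turn to greedy selection. Complete proofs are in Appendix C.

### 3.1 COVERAGE MAXIMIZATION ON CHAINS

**Chains and hybrids** Fix a question, a hop $h$ with $2\le h\le\min\{H,K\}$, and the function $f_h$. Put $r=h-1$. A *chain* is a tuple $x\in[n]^r$ of bridge entities. With $x_0=e_0$ and $x_h=f_h(x_r)$, its passages are
$$Z(x)=\{(i,x_{i-1},x_i):i\in[h]\}.$$

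Let chains $x\neq y$ first differ in coordinate $j$. The *hybrid* $Z(x,y)$ takes its hop-$i$ passage from $Z(x)$ if $i\equiv j\pmod2$, and from $Z(y)$ otherwise. It agrees with $Z(x)$ in hops $1,\dots,j$. It then breaks, because its next subject is $y_j\ne x_j$.

To account for spare budget, fix a set $\mathcal R$ of passages and define
$$V(Z)=\max\{F(Z\cup Y):Y\subseteq\mathcal R,\ |Y|\le K-h\},\qquad V(x)=V(Z(x)).$$
Write $x\to y$ if $V(Z(x,y))\ge V(x)$.

**Proposition 1.** *The chains can be colored with $2^M$ colors so that any two distinct chains of the same color satisfy*
$$V(Z(x,y))+V(Z(y,x))\ge V(x)+V(y).$$
*In particular, $x\to y$ or $y\to x$.*

**Theorem 2** (Worst-case bound). *If the objective with $K=H$ identifies all gold passages in every corpus, then*
$$2^M\ge n^{H-1}-(H-1)(H-2)\,n^{H-2}.$$

**Proof sketch** Two chains of one color give a hybrid that scores at least as well as one of them. Unless that chain has an unusually low score, some corpus contains both the hybrid and a gold chain that scores no higher.

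**The role of the maximum** This bound does not come from a shortage of bits, since one real coordinate can store a whole passage. Indeed, if $\max_{c\in S}A_q(c)$ is replaced by $\log(1+\sum_{c\in S}A_q(c))$, then $3H-2$ atoms suffice for every $n$ (Appendix C.4).

### 3.2 BRIEF DISCUSSION OF RELATED WORK

**Limits of embedding-based retrieval** Weller et al. (2025) bound the dimension that single-vector retrieval needs. Jayaram (2026) and Jayaram et al. (2026) prove dimension lower bounds for approximating multi-vector scores by single vectors, and Agarwal et al. (2026) give an exponential separation for ranking. For multi-hop queries, Shirzad et al. (2026) prove that retrieval by scoring stored node embeddings can need $\Omega(n\log n)$ bits per node. These results concern scores of individual items, and say nothing once embeddings are large enough. Ours concern a multi-vector set objective and hold for embeddings of any size.

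**Pointer chasing** Fischer et al. (2025) show that following $k$ pointers takes $\Omega(k\log(n/k))$ bits of communication, with any number of rounds. This does not imply our bound. Two parties maximizing $F$ would compare $2^M$ real-valued ways to split the atoms, which is not an $M$-bit protocol.

### 3.3 A SHARP THRESHOLD ON RANDOM CORPORA

Theorem 2 leaves open whether an encoder could succeed on most corpora, or with a larger budget, or on just the passage that holds the answer. None of these relaxations changes the leading term.

**Theorem 3** (Main lower bound). *Let $2\le h\le\min\{H,K\}$ and $0<\varepsilon<1$. Suppose that*
$$M\le(h-1)\Big(\log n-(h+3)\log\lceil5K/\varepsilon\rceil\Big). \tag{3}$$
*Then, for every encoder and every question, the objective identifies $g_h$ in a random corpus with probability at most $\varepsilon$.*

**Proof sketch** The identified gold passages almost always form a prefix, so it suffices to defeat $g_1,\dots,g_h$ together. We reveal most of the corpus and use it as $\mathcal R$. Proposition 1 supplies many good hybrids. However, they might all rely on a few passages that the corpus lacks. To prevent this, we pack the color classes with sunflowers and form hybrids only within a sunflower. A parity argument shows that few of these hybrids share any given set of passages. The second moment method then finds one in the corpus.

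The theorem also holds if a term $\sum_{c\in S}b(c)$ is added to $F$. It therefore covers sums of relevance and coverage. Taking $b$ tiny, it also covers the maximizer selected by fixed passage priorities.

**Theorem 4** (Matching construction). *For $2\le h\le K\le H$, there is a dense encoder with $M=(h-1)\ell+K$ for which the objective identifies $g_1,\dots,g_h$ for every question and corpus.*

**Proof sketch** Each bridge receives $\ell$ atoms. One passage covers the binary code of its object, and the next covers the complement of the code of its subject.

**One hop per $\log n$ vectors** Fix $H=K$ and a non-integer $\mu>1$, and let $M=\lfloor\mu\log n\rfloor$. By Theorems 3 and 4, the largest possible expected number of identified gold passages in a random corpus tends to
$$\min\{H,\ 1+\lfloor\mu\rfloor\}\qquad\text{as }n\to\infty.$$

### 3.4 RETRIEVAL BY MARGINAL GAIN

**Coverage as memory** DISCo stores the state $t$ in the last coordinates of its lifted query vectors. The state can only increase, but it can still be rewritten at successively higher levels.

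**Theorem 5** (Greedy construction). *For every integer $p\ge1$, there is a dense encoder with*
$$M=2\ell+1+p\left\lceil\frac H{2^p-1}\right\rceil$$
*for which greedy follows the chain for every question and corpus. Its profile entries are nonnegative integers of $O(2^p\log(p+1)+\log(H\ell))$ bits. In particular, $M=2\ell+\lceil\log(H+1)\rceil+1$ suffices.*

**Proof sketch** Two registers of $\ell$ atoms alternate roles. Each passage compares its subject with one register and writes its object into the other. Further atoms form a clock that releases the hops in order.

The construction also works for Algorithm 2 of Nair et al., which estimates gains with $R$ random hyperplanes. By their Theorem 3 and its proof, an estimate never exceeds the true gain. For a fixed state and passage, it is exact with probability at least $1-M2^{-R}$. The $H$ gold states do not depend on the hyperplanes, so that algorithm follows the chain with probability at least $1-HM2^{-R}$.

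**Theorem 6** (Greedy lower bounds). *If greedy follows the chain in every corpus, then $2^M>n(H-1)$. If the profile entries are also integers in $[0,2^B]$, then $M(B+\log M)\ge H-1$.*

For $B$ at least a sufficiently large constant times $\log(H\ell)$, Theorems 5 and 6 show that the least $M$ is $\log(nH)+H/B$, up to a factor $O(\log^2B)$.

**Exact optimization can hurt** Fix $H\ge4$ and use the encoder of Theorem 5, with $M=2\log n+O(1)$. Greedy retrieves all $H$ gold passages. By Theorem 3, with probability $1-o(1)$ the objective identifies none of $g_4,\dots,g_H$ in a random corpus. This stays true for every other encoder with the same $M$, and for every budget $H\le K\le n^{o(1)}$.

**Intersection questions** Nair et al. open with a question about a person who is both from Clamart and an editor of Algorithmica. To model it, let passage $(i,a)\in\{1,2\}\times[n]$ say that entity $a$ has property $i$. A corpus is a set of such passages in which exactly one entity occurs twice. Its two passages are gold.

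A *probe* specifies a total order on the $2n$ possible passages and receives the first one that is in the corpus. A round of exact or hyperplane-based greedy, with ties broken in a fixed order, is a probe. So is a search with a completely rewritten query.

**Theorem 7.** *For intersection questions, a dense encoder with $M=\ell+2$ makes the objective with $K=2$ identify both gold passages in every corpus. However, there is a distribution on corpora under which any $P$ adaptive probes return a gold passage with probability at most $2P/n$.*

## 4 NUMERICAL CONSEQUENCES

Table 1 evaluates our bounds at $M=32$. The entries are computed from the theorems, and we ran no experiments.

| Hops $H=K$ | Objective: attained (Thm. 4) | Objective: ceiling (Thm. 2) | Greedy: attained (Thm. 5, $p=3$) |
|---|---|---|---|
| 3 | 16,384 | 65,537 | 16,384 |
| 4 | 512 | 1,627 | 16,384 |
| 5 | 64 | 259 | 16,384 |
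| 7 | 16 | 47 | 16,384 |

Table 1: Number of entities $n$ for which the full chain can be retrieved from every corpus.

Two points stand out. **(1)** At three hops, the ceiling is already far below the millions of entities in Wikipedia. **(2)** From four hops on, greedy handles more entities than the exact maximizer can with any encoder.

## 5 CONCLUSION

With corpus-independent encoders and a fixed budget, coverage maximization pays $\log n$ query vectors for every bridge entity in a chain. Greedy with exact scores pays for only two, plus a clock. A better approximation ratio is therefore not a reliable route to better multi-hop recall. On chains, our results suggest training the encoder for the greedy trajectory, while intersections call for joint selection. The leading constant for greedy lies between one and two, and remains open.

# Appendix

## A LIMITATIONS

**Corpus independence.** An encoder that has memorized the facts can put the answer into the query vectors. Our lower bounds do not apply to it.

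**Synthetic corpora.** We treat all $n$ entities as plausible at each hop. Natural questions often narrow the candidates. Theorem 3 is informative only when $\log n$ is large compared with $h\log(K/\varepsilon)$.

**Score accuracy.** The constructions have small score gaps. We do not claim that they survive centroid pruning or two-bit quantization, or that training finds them.

## B EXTENDED DISCUSSION OF RELATED WORK

Several tools are borrowed. Reading coverage as the best allocation of atoms is standard for XOS valuations (Dobzinski et al., 2005). Proposition 1 is a weighted fooling-set argument, and Theorem 7 is an elementary analogue of the hardness of set disjointness (see Kushilevitz & Nisan, 1997). Step 5 below verifies a spread condition of the kind used by Alweiss et al. (2021).

Testing equality with complementary sets comes from hardness proofs for set cover (Lund & Yannakakis, 1994; Feige, 1998). Rewriting monotone memory goes back to Rivest & Shamir (1982). The precision bound in Theorem 6 uses the contraction argument of Nemhauser et al. (1978). Jukna & Seiwert (2018) prove an incomparability of similar spirit, between greedy algorithms and pure dynamic programming.

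## C PROOFS OF TECHNICAL RESULTS

### C.1 PROOF OF PROPOSITION 1

For each chain $x$, choose a set $Y(x)$ attaining $V(x)$. Split $Z(x)$ by hop parity into $Z_{\rm odd}(x)$ and $Z_{\rm even}(x)$. The color of $x$ is the set $T$ of atoms whose maximum over $Z(x)\cup Y(x)$ is attained in $Z_{\rm even}(x)$. Then $V(x)=\alpha(x)+\beta(x)$, where
$$\alpha(x)=\sum_{q\notin T}\ \max_{c\in Z_{\rm odd}(x)\cup Y(x)}A_q(c),\qquad \beta(x)=\sum_{q\in T}\ \max_{c\in Z_{\rm even}(x)}A_q(c).$$
If $y$ also has color $T$, then using $Y(x)$ gives
$$V(Z_{\rm odd}(x)\cup Z_{\rm even}(y))\ge\alpha(x)+\beta(y).$$
Add the same inequality with $x$ and $y$ exchanged. The two sets on the left are the two hybrids. ∎

In our applications $\mathcal R$ is disjoint from the chains considered. A term $\sum_{c\in S}b(c)$ can then be divided between $\alpha$ and $\beta$. The proofs of Theorems 2 and 3 use no other property of $F$, apart from its independence of the corpus.

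### C.2 PROOF OF THEOREM 2

Take $h=K=H$ and $\mathcal R=\emptyset$, so that $V=F$. Write $x_{\le j}=(x_1,\dots,x_j)$. For $1\le j<r$, call $x$ *$j$-low* if at most $2(r-j)n^{r-j-1}$ chains $e$ satisfy $e_{\le j}=x_{\le j}$ and $V(e)\le V(x)$.

For each prefix, at most $2(r-j)n^{r-j-1}$ chains are $j$-low, as one sees by considering the one of largest value. Summing over prefixes and $j$, at most $r(r-1)n^{r-1}$ chains are low for some $j$. It suffices to show that all remaining chains have different colors.

Otherwise, two of them satisfy $x\to y$. Let them first differ at $j$. We claim that some chain $e$ satisfies
$$e_{\le j}=x_{\le j},\qquad V(e)\le V(x),\qquad e_i\notin\{x_i,y_i\}\ \text{ for } j<i\le r.$$
If $j=r$, take $e=x$. If $j<r$, the last condition excludes at most $2(r-j)n^{r-j-1}$ chains with this prefix, and $x$ is not $j$-low.

The sets $Z(e)$ and $Z(x,y)$ agree in hops $1,\dots,j$ and have different subjects in every later hop. Hence some corpus contains both. Its gold set is $Z(e)$, yet $F(Z(x,y))\ge V(x)\ge F(Z(e))$. So the gold set is not the unique maximizer, a contradiction. ∎

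### C.3 PROOF OF THEOREM 3

We use the sunflower lemma (Erdős & Rado, 1960): any family of more than $r!(m-1)^r$ sets of size $r$ contains $m$ sets whose pairwise intersections all coincide. View a chain as the set $\{(i,x_i):i\in[r]\}$. A *sunflower* is then a collection of $m$ distinct chains that, in each coordinate, are either all equal or pairwise different.

Set
$$\lambda=\lceil5K/\varepsilon\rceil,\qquad u=\lceil n/\lambda\rceil,\qquad \tau=\lambda^{r+1},\qquad m=\lambda^{r+2}.$$
Condition (3) says that $2^M\le(n/\lambda^{r+4})^r$. Hence $n\ge\lambda^{r+4}$ and $m\le u$. Also $\lambda>5r$. Fix a rule that selects a *canonical* maximizer from any collection of passages.

**Step 1: Identified passages form a prefix.** Let $E_i$ be the event that $g_i$ is identified, and let $E=E_1\cap\dots\cap E_h$.

Suppose that $E_{i+1}$ holds and $E_i$ fails. Some maximizer omits $g_i$, so the canonical maximizer of $\mathcal C\setminus\{g_i\}$ is a maximizer of $\mathcal C$. It therefore contains a passage with subject $e_i$. But $e_i$ is uniform and independent of $\mathcal C\setminus\{g_i\}$, so this has probability at most $K/n$. Thus
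$$\Pr(E_h)\le\Pr(E)+rK/n\le\Pr(E)+1/\lambda. \tag{4}$$

**Step 2: Revealing most of the corpus.** Put $D_0=\{e_0\}$. Independently for each $i\in[r]$, choose a uniform $u$-element set $D_i\subseteq[n]$ containing $e_i$. Call a passage $(i,a,b)$ *hidden* if $i\le h$ and $a\in D_{i-1}$. Let $\mathcal R$ consist of the passages of $\mathcal C$ that are not hidden.

Given the corpus, each passage other than $g_1,\dots,g_h$ is hidden with probability at most $(u-1)/(n-1)\le1/\lambda$. Let $E'$ be the event that $E$ holds and the canonical maximizer has no hidden passage besides $g_1,\dots,g_h$. Then
$$\Pr(E)\le\Pr(E')+(K-h)/\lambda. \tag{5}$$

From now on, condition on $D_1,\dots,D_r$, on $\mathcal R$ and on $f_h$. This fixes $V$ and the coloring. The gold chain $e=(e_1,\dots,e_r)$ is uniform on $\Omega=D_1\times\dots\times D_r$. Given $e$ as well, the values $f_i(a)$ with $2\le i\le r$ and $a\in D_{i-1}\setminus\{e_{i-1}\}$ are still independent and uniform on $[n]$.

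Call a hybrid $Z$ of two chains in $\Omega$ a *witness* if $Z\subseteq\mathcal C$, $Z\ne Z(e)$ and $V(Z)\ge V(e)$. On $E'$, the maximum coverage equals $V(e)$. A witness would then extend, by passages of $\mathcal R$, to a maximizer that misses one of $g_1,\dots,g_h$. So $E'$ fails whenever a witness exists.

**Step 3: Packing sunflowers.** Remove monochromatic sunflowers from $\Omega$ until none is left. Since $r!\le\lambda^{r-1}$, the fraction of chains left over is at most
$$2^M r!\,m^r/u^r\le 2^M\lambda^{r^2+4r-1}/n^r\le1/\lambda.$$
The *level* of a sunflower is its first nonconstant coordinate. Any two members first differ there.

Call a member $x$ *rich* if $x\to y$ for at least $\tau$ other members $y$ of its sunflower. If $w$ members are not rich, Proposition 1 gives $\binom w2\le w(\tau-1)$, so $w<2\tau$. Such members make up at most a fraction $2\tau/m=2/\lambda$ of $\Omega$.

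Let $\Omega_j$ be the set of rich chains in sunflowers of level $j$. For $e\in\Omega_j$, put
$$U(e)=\{x\in\Omega_j: x_{\le j}=e_{\le j},\ V(x)\ge V(e)\}.$$
Call $e$ *typical* if $|U(e)|\ge u^{r-j}/\lambda$. For each prefix of length $j$, fewer than $u^{r-j}/\lambda$ chains of $\Omega_j$ are not typical, because all of them lie in the set $U$ of the one with least value. Summing over prefixes and levels, and adding the two earlier losses,
$$\Pr(e\text{ is not a typical member of any }\Omega_j)\le(r+3)/\lambda. \tag{6}$$

**Step 4: Many candidate witnesses.** Condition on a typical $e\in\Omega_j$ and put $s=r-j$. Let $\mathcal P_0$ be the set of ordered pairs $(x,y)$ of distinct members of one level-$j$ sunflower with $x_{\le j}=e_{\le j}$. Let $\mathcal P\subseteq\mathcal P_0$ consist of the pairs with
$$x\in U(e),\qquad x\to y,\qquad e_i\notin\{x_i,y_i\}\ \text{ for }j<i\le r.$$

At least $\tau u^s/\lambda=\lambda^ru^s$ pairs meet the first two conditions. Fix $i>j$. At most $mu^{s-1}\le u^s$ pairs of $\mathcal P_0$ have $x_i=e_i$. At most $u^s$ have $y_i=e_i\ne x_i$, because coordinate $i$ is then nonconstant in the sunflower, so $x$ determines $y$. Hence
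$$|\mathcal P|\ge(\lambda^r-2s)u^s\ge\tfrac12\lambda^ru^s. \tag{7}$$
The hybrid of a pair in $\mathcal P$ is a witness if it lies in $\mathcal C$.

**Step 5: The candidates are spread.** Let $\emptyset\ne J\subseteq\{j+1,\dots,r\}$, and prescribe one passage for each hop in $J$. We claim that at most $2u^{s-|J|}$ pairs of $\mathcal P_0$ have a hybrid containing these passages.

Suppose that $a$ hops of $J$ have the parity of $j$, and $b$ hops have the other parity. Hop $i$ prescribes coordinates $i-1$ and $i$, and different hops of equal parity prescribe disjoint coordinates. So $x$ is prescribed on a set $I_x\subseteq\{j+1,\dots,r\}$ of size $2a$. Likewise, $y$ is prescribed on a set $I_y\subseteq\{j,\dots,r\}$ of size $2b$.

**Case 1:** $a>b$. There are at most $u^{s-2a}$ choices of $x$, and then at most $m\le u$ choices of $y$. The product is at most $u^{s-|J|}$.

**Case 2:** $a<b$. The first $j-1$ coordinates of $y$ are those of $e$, so there are at most $u^{s+1-2b}\le u^{s-|J|}$ choices of $y$. Then $x$ is the only member of its sunflower with $x_j=e_j$.

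**Case 3:** $a=b\ge1$. If the sunflower is nonconstant in some coordinate of $I_y$, then $x$ determines $y$. This accounts for at most $u^{s-2a}$ pairs. Otherwise, $j\notin I_y$ and $x$ agrees with $y$ on $I_y$. The sets $I_x$ and $I_y$ have equal size, and their least elements have different parities. So $x$ is prescribed on at least $2a+1$ of its last $s$ coordinates. This accounts for at most $mu^{s-2a-1}\le u^{s-2a}$ further pairs. Since $|J|=2a$, the claim follows.

**Step 6: Second moment.** Let $\xi$ count the pairs of $\mathcal P$ whose hybrid lies in $\mathcal C$. The passages of such a hybrid in hops $1,\dots,j$ are gold, and its passage in hop $h$ is always present. In each of the $s$ other hops, its subject is hidden and is not the gold subject. That passage is present with probability $1/n$, independently across hops. Thus $\mathbb E\xi=|\mathcal P|n^{-s}$.

If two hybrids agree on exactly the set $J$ of these $s$ hops, both are present with probability at most $n^{-2s+|J|}$. The terms with $J=\emptyset$ contribute at most $(\mathbb E\xi)^2$ to $\mathbb E\xi^2$. By Chebyshev's inequality, Step 5 and Eq. (7),
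$$\Pr(\xi=0)\le\frac{2u^s}{|\mathcal P|}\sum_{J\neq\emptyset}\Big(\frac nu\Big)^{|J|}\le\frac{4(1+\lambda)^{r-1}}{\lambda^r}\le\frac{4\exp(1/5)}{\lambda}\le\frac5\lambda. \tag{8}$$

Combining Eqs. (4), (5), (6) and (8), and using $K\ge2$,
$$\Pr(E_h)\le\frac{1+(K-h)+(r+3)+5}{\lambda}=\frac{K+8}\lambda\le\frac{5K}{\lambda}\le\varepsilon.\qquad∎$$

### C.4 PROOF OF THEOREM 4

Fix distinct codes $z(a)\in\{0,1\}^\ell$ for $a\in[n]$. Let $|z(a)|$ be the number of ones, and let $\Delta(a,b)$ be the Hamming distance between $z(a)$ and $z(b)$. Note that $\Delta(a,e_0)$ is affine in $z(e_0)$.

**Lemma 8.** *Suppose that all profiles are nonnegative, and that only one atom depends on the question, through an affine function of $z(e_0)$. Then the encoder is dense, in dimension $M+\ell+1$ with $M$ vectors per passage.*

**Proof** Give each ordinary atom its own coordinate, and use that basis vector as its query vector. Give the special atom $\ell+1$ coordinates, with query vector $[1;\,2z(e_0)-\mathbf 1]/\sqrt{\ell+1}$.

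For each passage $c$ and atom $q$, some question-independent vector in the coordinates of $q$ has inner product $A_q(c)$ with that query vector. Scale all these vectors by one positive constant so that their norms are at most one. Pad them to unit length in one further coordinate. Inner products between different atoms are zero, so nonnegativity gives Eq. (1) up to the common scale. ∎

**Construction** Use $K$ *slot* atoms and $h-1$ *registers* of $\ell$ atoms each. Put $W=K\ell$. A passage $(i,a,b)$ with $i\le K$ has these entries:

- In register $i$, if $i<h$: the vector $2z(b)$.
- In register $i-1$, if $2\le i\le h$: the vector $2(\mathbf 1-z(a))$.
- In slot $i$: the number $W-\mathbb 1_{i<h}|z(b)|+\mathbb 1_{2\le i\le h}|z(a)|-\mathbb 1_{i=1}\Delta(a,e_0)$.

All other entries are zero, and Lemma 8 applies. For bits $v,w$, we have $2\max\{v,1-w\}-v+w=2-|v-w|$. So a set with one passage $(i,a_i,b_i)$ from each hop $i\le K$ has coverage
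$$KW+2\ell(h-1)-\Delta(a_1,e_0)-\sum_{i<h}\Delta(b_i,a_{i+1}).$$
This equals $KW+2\ell(h-1)$ exactly when the set contains $g_1,\dots,g_h$, and is smaller otherwise. Every other feasible set leaves a slot at zero. Its coverage is at most $(K-1)(W+\ell)+2\ell(h-1)$, which is also smaller. ∎

**The smooth variant in Section 3.1** Let $K=H$. Give each passage of hop $i$ a large value in slot $i$, except that slot 1 rewards only the subject $e_0$. A large enough value forces one passage per hop, starting with $g_1$. For bridge $i$, use two atoms, with entries $(b,n-b)$ for $(i,a,b)$ and $(n-a',a')$ for $(i+1,a',b')$. They contribute $\log((n+1)^2-(b-a')^2)$, which is largest exactly when $a'=b$.

### C.5 PROOF OF THEOREM 5

**Lemma 9** (Clock). *Let $p,G\ge1$ and $L=2^p-1$. There are vectors $\kappa_1,\dots,\kappa_{GL}\in\mathbb Z_{\ge0}^{pG}$, with entries at most $2G(p+1)^L$, that have the following property. At the state $\max\{0,\kappa_1,\dots,\kappa_{k-1}\}$, the gain of $\kappa_k$ is positive and strictly exceeds that of every other vector.*

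**Proof** First take $G=1$. List the nonempty subsets $T_1,\dots,T_L$ of $[p]$ in order of nonincreasing size, and put $w_k=(p+1)^{L-k}$. Define
$$\kappa_k(q)=\mathbb 1_{q\in T_k}\sum_{i\le k:\ q\in T_i}w_i.$$
The state before step $k$ is $t_q=\sum_{i<k:\,q\in T_i}w_i$. Earlier vectors have gain zero, and $\kappa_k$ has gain $w_k|T_k|$. For $k'>k$ we have $T_k\not\subseteq T_{k'}$, so the gain of $\kappa_{k'}$ is
$$\sum_{i=k}^{k'}w_i|T_i\cap T_{k'}|\le w_k(|T_k|-1)+p\sum_{i>k}w_i=w_k|T_k|-1.$$

For general $G$, place $G$ copies on disjoint atoms and multiply copy $\rho\in[G]$ by $2G-\rho$. Order the vectors lexicographically by $(k,\rho)$. Within each unfinished copy, the next vector is the unique best, with gain $(2G-\rho)w_k|T_k|$. These gains strictly decrease along our order, because $w_k\ge2w_{k+1}$ and $|T_k|\ge|T_{k+1}|$. ∎

**Construction** Take $G=\lceil H/(2^p-1)\rceil$. Use $pG$ clock atoms, two registers numbered 0 and 1 of $\ell$ atoms each, and one *balance* atom. A passage $(i,a,b)$ has these entries:

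- In the clock: $12H\ell\,\kappa_i$.
- In register $i\bmod2$: $4i\mathbf 1-2z(b)$.
- In the other register: $4(i-1)z(a)$.
- In the balance atom: $4\ell i+2|z(b)|-|z(a)|$ if $i\ge2$, and $4\ell+2|z(b)|-\Delta(a,e_0)$ if $i=1$.

Lemma 8 applies, and the entries have the stated number of bits. The entries outside the clock sum to less than $12H\ell$. So Lemma 9 forces greedy to choose from hop $i$ in round $i$.

In round 1, the gain outside the clock is $8\ell-\Delta(a,e_0)$, so greedy chooses $g_1$. We maintain the following invariant: after $g_1,\dots,g_k$, register $k\bmod2$ holds $4k\mathbf 1-2z(e_k)$, and the other register holds $4(k-1)\mathbf 1$. It is true for $k=1$.

Now consider a passage $(k+1,a,b)$. Its gains in the two registers are $2z(a)^\top z(e_k)$ and $8\ell-2|z(b)|$. Balance entries of hop $i$ lie in $[4\ell i-\ell,\,4\ell i+2\ell]$, so its balance entry exceeds all earlier ones. Its gain there is $2|z(b)|-|z(a)|$ plus a term independent of $a$ and $b$. Up to such terms, its total gain is
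$$2z(a)^\top z(e_k)-|z(a)|=|z(e_k)|-\Delta(a,e_k).$$
The unique best choice is $a=e_k$, that is, $g_{k+1}$. This passage raises register $k\bmod2$ to $4k\mathbf 1$ and writes $4(k+1)\mathbf 1-2z(e_{k+1})$ into the other, which restores the invariant. ∎

### C.6 PROOF OF THEOREM 6

Fix a question and let $f_2,\dots,f_H$ be the identity. Let $\mathcal C'$ be the set of $n(H-1)$ passages in these hops. For $c=(i,a,a)\in\mathcal C'$, run greedy with $f_1(e_0)=a$. It selects $c$ at some state $t$. The gain is positive, because it strictly exceeds that of another unselected passage.

Let $T=\{q:A_q(c)>t_q\}$, which is nonempty. Every other $c'\in\mathcal C'$, selected or not, has smaller gain. Hence
$$\sum_{q\in T}(A_q(c')-t_q)\le\sum_q[A_q(c')-t_q]_+<\sum_{q\in T}(A_q(c)-t_q).$$
So $c$ is the unique maximizer of $\sum_{q\in T}A_q$ on $\mathcal C'$. Thus $T$ determines $c$, and $2^M-1\ge n(H-1)$.

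For the second claim, let $\Gamma_k=\sum_q(\max_{c\in\mathcal C}A_q(c)-t_q)$ after $k$ rounds. A single passage can remove the largest summand, so $\Gamma_{k+1}\le(1-1/M)\Gamma_k$. The gain in round $H$ is a positive integer. Therefore
$$1\le\Gamma_{H-1}\le M2^B\exp(-(H-1)/M),$$
which gives $H-1\le M(B+\log M)$. ∎

### C.7 PROOF OF THEOREM 7

Use one register and two slots. Passage $(1,b)$ has $2z(b)$ in the register and $2\ell-|z(b)|$ in slot 1. Passage $(2,a)$ has $2(\mathbf 1-z(a))$ in the register and $2\ell+|z(a)|$ in slot 2. As in Appendix C.4, this pair has coverage $6\ell-\Delta(a,b)$. A set with passages of only one type has coverage at most $5\ell$. So the gold pair is the unique maximizer, and Lemma 8 makes the encoder dense.

For the lower bound, draw independent uniform labels $\sigma(a)\in\{1,2\}$ and let $\mathcal C_0=\{(\sigma(a),a):a\in[n]\}$. Form $\mathcal C$ by adding the missing passage of an independent uniform entity $a^*$.

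Fix the algorithm's randomness and run it on $\mathcal C_0$ for at most $P$ probes. Answer each probe by scanning its order, revealing $\sigma(a)$ when entity $a$ is first met. Each newly revealed label ends the scan with probability $1/2$. So at most $2P$ labels are revealed in expectation, and $\sigma(a^*)$ is among them with probability at most $2P/n$. If it is not, the run on $\mathcal C$ is identical and returns no gold passage. ∎
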